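# On Attaining the Optimal Accuracy–Robustness Tradeoff with Neural Networks of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks exhibit tradeoffs between test error and adversarial robustness, even with infinite noiseless Gaussian data. We ask how much of such a tradeoff is forced by the target, and we show that the remainder can be removed at polynomial cost. Our main result is a nonlinear form of randomized smoothing. It maps any bounded model to an $L$-Lipschitz function that is $\varepsilon$-close to the model's best $L$-Lipschitz approximation, using a number of evaluations that does not depend on the dimension $d$. A second such filter attains the optimal adversarial error, up to $\varepsilon$ in the error and in the radius. For a ReLU network, either filter can be implemented with three more layers, $O(d^2\log d)$ copies of the network, and polynomially many extra neurons. Finally, for every bounded target, the optimal test error at Lipschitz constant $L$ is attained up to $\varepsilon$ by a three-layer network of size $d^{O(L^2/\varepsilon^2)}$, and a near-optimal three-layer network can be learned in polynomial time. Neither the depth nor the order of the exponent can be improved.

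## 1 Introduction

Accurate neural networks are often very sensitive to small changes of their input (Szegedy et al., 2013). Making them robust tends to cost accuracy (Tsipras et al., 2019) and to require larger models (Madry et al., 2018). Dohmatob and Bietti (2022) isolated the part of this phenomenon that is unrelated to sampling or label noise. For Gaussian inputs, infinite data and quadratic targets, they found tradeoffs between approximation and robustness in two-layer networks, both fully trained and linearized.

Such a tradeoff has two possible sources. The first is the target: if it is not robust itself, no robust function can match it. This defines an *intrinsic* tradeoff, which no model can beat. The second is the model: the functions that realize the intrinsic tradeoff might be too complex for a network of reasonable size. They solve variational problems over all of $\mathbb R^d$, and the usual Lipschitz-preserving approximation schemes have size exponential in $d$. For some specially designed distributions, robustness does cost exponential size (Nakkiran, 2019; Li et al., 2022).

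In this paper, we keep the Gaussian setting of Dohmatob and Bietti, but we allow an arbitrary bounded target and an arbitrary learning regime. We show that the second source disappears once a third layer is available.

**Main contributions.** The tolerance $\varepsilon$, the Lipschitz constant $L$ and the attack radius $\delta$ are fixed, while $d$ may be arbitrarily large.

- *An optimal filter* (Section 4). One fixed post-processing rule, independent of $d$, takes every bounded model to within $\varepsilon$ of its best $L$-Lipschitz approximation. The output is $L$-Lipschitz on all of $\mathbb R^d$. A similar rule attains the optimal adversarial error.
- *Robustness has a fixed polynomial price* (Section 5). Every ReLU network, whatever its weights, can be converted into a network with these guarantees using $O(d^2\log d)$ copies of itself. The exponent does not depend on $\varepsilon$, $L$ or $\delta$.
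- *Three layers suffice for every target* (Section 6). Three-layer networks of polynomial size attain the intrinsic tradeoff, and the Lipschitz ones can be learned in polynomial time. Two layers do not suffice.

Our constants grow very quickly with $1/\varepsilon$. The results describe the dependence on dimension and are not meant as a practical defense.

## 2 Related work

Bubeck et al. (2021), Bubeck and Sellke (2021) and Shmalo (2026) show that Lipschitz interpolation of noisy labels requires over-parameterization. Bombari et al. (2023) refine this picture for kernel regimes. We study population error instead, and prove that polynomial over-parameterization is sufficient for every target.

Hsu et al. (2021) approximate Lipschitz functions on the cube in $L^2$ by two-layer networks of size $d^{O(L^2/\varepsilon^2)}$. Bizeul and Klartag (2025) give entropy and learning bounds for Lipschitz functions under Gaussian and log-concave measures. Their approximants need not keep the Lipschitz constant of the target. Conversely, Anil et al. (2019), Eckstein (2020) and Goujon (2026) prove density theorems that preserve the Lipschitz constant, without size bounds polynomial in $d$. We obtain both properties together. Our Lipschitz bound concerns the function computed, not a product of layer norms.

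Cohen et al. (2019) and Salman et al. (2019) certify robustness by Gaussian smoothing, and Kumar et al. (2020) use the full distribution of the noisy outputs. We use their certificates. What we add is that the function being smoothed can be optimized by a local rule, and that the result is globally optimal.

Jha and Raskhodnikova (2013) and Lange et al. (2025) construct local Lipschitz filters on discrete domains. Their guarantees differ from ours, and their query complexity grows with the dimension. Kothari et al. (2014) and Neeman (2014) test surface area with a dimension-free number of queries, through noise sensitivity. Our use of local variance follows that idea. Simulating an iterative algorithm locally is an idea of Parnas and Ron (2007).

Mousavi-Hosseini et al. (2024) learn multi-index models robustly with two-layer networks. Lange and Vasilyan (2025) and Lange et al. (2026) learn robust classifiers using low-degree polynomials. In contrast, we need no low-dimensional structure, our filter has no exponent depending on $\varepsilon$, and our Lipschitz guarantee holds at every input.

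Eldan and Shamir (2016) and Bortolotto et al. (2026) separate two from three layers in terms of accuracy alone. Our two-layer lower bound concerns a target that is easy to approximate. It uses the low rank of flattened Hermite tensors, as in Bruna (2026), and a polynomial argument in the style of Razborov (2003).

## 3 Preliminaries

### 3.1 Notations

Let $\gamma=N(0,I_d)$. We write $\|\cdot\|_q$ for the norm of $L^q(\gamma)$, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm. The standard normal distribution function is $\Phi$, and $\mathrm{clip}(z)=\max(-1,\min(1,z))$. All functions are Borel.

**Gaussian smoothing.** The Ornstein–Uhlenbeck semigroup and its local variance are
$$P_sh(x)=\mathbb E_{Z\sim\gamma}\,h\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z\big),\qquad \mathrm{Var}_sh=P_s(h^2)-(P_sh)^2 .$$
We write $P_s(x,\cdot)$ for the law of the noisy point. The operator $P_s$ is self-adjoint and multiplies Hermite polynomials of degree $k$ by $e^{-sk}$.

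**Constants.** The constants $C$, the constants in $O(\cdot)$, and the meaning of "large $d$" may depend on $L$, $\delta$ and the tolerances. They never depend on $d$, the model or the target. The constants $C_0,c_0>0$ are absolute, as are all implied constants in exponents of $d$.

### 3.2 Ground truth and networks

Inputs follow $\gamma$, and the ground truth is any function $f_\star:\mathbb R^d\to[-1,1]$. A *network* is a feed-forward ReLU network with arbitrary real weights, and its *size* is its number of hidden neurons. Two-layer and three-layer networks have one and two hidden layers respectively.

### 3.3 Metrics for test error and robustness

**Test error.** The (root mean square) test error of $f$ is $\|f-f_\star\|$.

**Lipschitz constant.** Let $\mathrm{Lip}(f)$ be the Lipschitz constant of $f$ on $\mathbb R^d$. It dominates the measure $\mathfrak S(f)=(\mathbb E|\nabla f|^2)^{1/2}$ used by Dohmatob and Bietti. The $L$-Lipschitz functions form a closed convex subset of $L^2(\gamma)$, and $\Pi_L$ denotes the projection onto it. If $|g|\le1$, then $|\Pi_Lg|\le1$, because clipping can only reduce the distance to $g$. The intrinsic tradeoff is the curve
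$$L\mapsto e_L(f_\star):=\|f_\star-\Pi_Lf_\star\| .$$

**Adversarial error.** Fix $q\in\{1,2\}$. For labels given by a function $g$, define
$$R_\delta(f,g)=\Big(\mathbb E_{x\sim\gamma}\sup_{|v|<\delta}|f(x+v)-g(x)|^q\Big)^{1/q},\qquad R^*_\delta(g)=\inf_fR_\delta(f,g).$$
The infimum is over all functions, regardless of their complexity.

## 4 Results for arbitrary models

A **filter** is an operator on functions $g:\mathbb R^d\to[-1,1]$ of the form
$$\mathcal Sg(x)=\mathbb E\,Q\big(g(a_1x+\zeta_1),\dots,g(a_rx+\zeta_r)\big).\tag{1}$$
Here $Q$ is a polynomial, $a_j\in(0,1]$, and the $\zeta_j$ are centered jointly Gaussian vectors with $\mathrm{Cov}(\zeta_i,\zeta_j)=\Sigma_{ij}I_d$. The data $(r,Q,a,\Sigma)$ depend neither on $g$ nor on $d$. Hence $\mathcal Sg(x)$ can be estimated to any fixed precision from a number of evaluations of $g$ that is independent of $d$. A **smoothing filter** is a filter of the form $P_s\circ\mathcal S$, with $s>0$ and $\mathcal S$ a filter.

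**Theorem 1.** *Let $L,\delta>0$ and $\varepsilon\in(0,1/2)$. There are smoothing filters $\mathcal T_A$ and $\mathcal T_B$ such that the following hold for every $d\ge1$ and every $g:\mathbb R^d\to[-1,1]$.*

*(A) The function $F=\mathcal T_Ag$ satisfies $\mathrm{Lip}(F)\le L$ and $\|F-\Pi_Lg\|\le\varepsilon$.*

*(B) The function $F=\mathcal T_Bg$ satisfies $R_\delta(F,g)\le R^*_{\delta+\varepsilon}(g)+\varepsilon$.*

The filters never see the target. However, $\Pi_L$ is nonexpansive, and $R_\delta(f,\cdot)$ is $1$-Lipschitz in $L^q(\gamma)$. This gives the following consequence.

**Corollary 2.** *For every ground truth $f_\star$, any functions $F$ satisfying (A) and (B) obey, respectively,*
$$\|F-f_\star\|\le e_L(f_\star)+\|g-f_\star\|+\varepsilon,\qquad R_\delta(F,f_\star)\le R^*_{\delta+\varepsilon}(f_\star)+2\|g-f_\star\|_q+\varepsilon .$$

**Tradeoff between approximation and robustness.** Only the ordinary error of $g$ appears in these bounds. Any vulnerability that $g$ acquired from its initialization or its learning regime is removed. In particular, if $f_\star$ is $L$-Lipschitz, the filtered model is $L$-Lipschitz and, up to $\varepsilon$, as accurate as $g$.

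Ordinary smoothing cannot do this. For $L\ge1$, making $P_s\,\mathrm{sign}(x_1)$ $L$-Lipschitz requires $s\ge c_0/L^2$. At that noise level, the $L$-Lipschitz function $\sin(Lx_1)$ loses a constant fraction of its amplitude.

**Idea of the proof.** We relax the Lipschitz constraint to the convex constraint $\mathrm{Var}_sh\le2sL^2$ and run gradient descent on a penalized objective in $L^2(\gamma)$. Each step uses only $P_s$ and pointwise operations, and the number of steps does not depend on $d$. The constraint may still fail on a rare set. A slowly varying gate switches the function off near that set, which gives a Lipschitz bound everywhere. Part (B) uses the same descent with a different relaxation, whose tightness follows from Gaussian isoperimetry.

## 5 Results for deep networks

An expectation such as (1) is not a finite network. Replacing it by an empirical mean is not enough, since $g$ may have arbitrarily large gradients. We therefore round the input at random, in such a way that the rounding error is exactly Gaussian.

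**Theorem 3.** *Let $L,\delta>0$, $\varepsilon\in(0,1/2)$, and let $d$ be large. Let $g:\mathbb R^d\to[-1,1]$ be a network of size $m$ with $D$ hidden layers. Then each of the conclusions (A) and (B) of Theorem 1 is satisfied by a network $F$ with $D+3$ hidden layers and size at most*
$$C\,d^2\log d\,\big(m+d^{5/2}\big).$$

The construction needs no data and does not inspect the weights of $g$. An unbounded network can first be clipped, which costs one layer and does not increase its test error.

**The case of classification.** Let $f_\star$ take values in $\{-1,1\}$ and let $q=1$. For $t$ uniform on $[-1,1]$, the expected adversarial misclassification rate of $\mathrm{sign}(F-t)$ is at most $R_\delta(F,f_\star)/2$. By Corollary 2, some threshold has a rate at radius $\delta$ that exceeds the best rate of any classifier at radius $\delta+\varepsilon$ by at most $\|g-f_\star\|_1+\varepsilon$. Thus, on Gaussian inputs, a small accurate classifier yields a small and nearly optimal robust classifier.

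## 6 Results for three-layer networks

### 6.1 Approximation and learning

**Theorem 4.** *Let $L,\delta>0$, $\varepsilon\in(0,1/2)$, and let $d$ be large. Let $f_\star$ be any ground truth.*

*(A) There is a three-layer network $F$ of size at most $d^{C_0\lceil L^2/\varepsilon^2\rceil}$ with $\mathrm{Lip}(F)\le L$ and $\|F-\Pi_Lf_\star\|\le\varepsilon$. In particular, $\|F-f_\star\|\le e_L(f_\star)+\varepsilon$.*

*(B) There is a three-layer network $F$ of size at most $d^{C}$ with $R_\delta(F,f_\star)\le R^*_{\delta+\varepsilon}(f_\star)+\varepsilon$.*

*(C) Let $(x,y)$ have any law with $x\sim\gamma$ and $|y|\le1$. A randomized algorithm using $d^{C_0\lceil L^2/\varepsilon^2\rceil\log(1/\varepsilon)}$ samples and arithmetic operations outputs a three-layer network $F$ such that, with probability at least $0.9$,*
$$\mathrm{Lip}(F)\le L,\qquad \mathbb E(F(x)-y)^2\le\inf_{\mathrm{Lip}(f)\le L}\mathbb E(f(x)-y)^2+\varepsilon .$$

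### 6.2 Optimality of the size and of the depth

**Theorem 5.** *The following hold for large $d$.*

*(A) Let $\varepsilon\le1/24$ and $k=\lfloor1/(140\varepsilon^2)\rfloor$. For some $1$-Lipschitz ground truth, every network with test error at most $\varepsilon$ has size at least $d^{k/4}$, whatever its depth and Lipschitz constant.*

*(B) Let $\rho(x)=(|x|^2-d)/\sqrt{2d}$, and consider the $1$-Lipschitz ground truth $f_\star=\frac12(1-|\rho|)_+$. Let $f(x)=\sum_{i=1}^m\varphi_i(w_i^\top x)$, with arbitrary weights and activations such that each term is in $L^2(\gamma)$. If $\|f-f_\star\|\le c_0$, then*
$$\mathrm{Lip}(f)\ge c_0\sqrt d/\log(2m).$$

**Tradeoff between approximation and robustness.** By part (A), the exponent in Theorem 4(A) has the order already required for accuracy alone. Part (B) applies to two-layer networks however they are trained. They can approximate this target with polynomial width (Lemma 8), but a bounded Lipschitz constant forces width $e^{\Omega(\sqrt d)}$. Three is therefore the least depth at which polynomial size attains the intrinsic Lipschitz tradeoff for all targets.

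## 7 Concluding remarks

For Gaussian inputs, any gap between an accurate network and the intrinsic accuracy–robustness tradeoff can be closed at polynomial cost, and three layers are enough for every target.

We do not know whether the factor $d^2\log d$ can be reduced to $d$, or how small the dependence on $\varepsilon$ can be made. It also remains open whether adversarial training finds such networks.

# Appendix

## A Technical lemmas

### A.1 Standard facts on Gaussian smoothing

Let $\sigma=\sqrt{2s}$. For $a\ge0$, the function $\Psi_a(p)=\Phi(\Phi^{-1}(p)+a)$ is continuous, increasing and concave on $[0,1]$, with $\Psi_a(0)=0$ and $\Psi_a(1)=1$. Let $h$ be bounded, let $f$ be Lipschitz, and let $V$ take values in $[0,1]$. Write $A^\delta$ for the open $\delta$-neighborhood of a set $A$. Then:

- **(S1)** $\mathrm{Var}_sf\le\sigma^2P_s|\nabla f|^2$ and $\|P_sh-h\|^2\le\mathbb E\,\mathrm{Var}_sh$.
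- **(S2)** $\sigma^2|\nabla P_sh|^2\le\mathrm{Var}_sh$ and $|\nabla P_sf|\le P_s|\nabla f|$.
- **(S3)** $P_sV(x+v)\le\Psi_{|v|/\sigma}(P_sV(x))$.
- **(S4)** $P_s1_{A^\delta}\ge\Psi_{\delta/\sigma}(P_s1_A)$.

The two claims in (S1) are the Gaussian Poincaré inequality and the bound $(1-z)^2\le1-z^2$ for the eigenvalues $z$ of $P_s$. The first claim in (S2) follows from Gaussian integration by parts and Bessel's inequality, and the second from $\nabla P_s=e^{-s}P_s\nabla$. Claim (S3) is the Neyman–Pearson lemma, and (S4) is Gaussian isoperimetry. The constants come from $1-e^{-2s}\le\sigma^2\le e^{2s}-1$. See Bakry et al. (2014, Chapters 4 and 8).

We write $\|e\|_*=\|e\|+\mathrm{Lip}(e)$. By (S2) and the triangle inequality,
$$\|P_se\|_*\le(1+1/\sigma)\sup|e|,\qquad |R_\delta(F,g)-R_\delta(F',g)|\le(1+\delta)\|F-F'\|_*.\tag{2}$$

### A.2 Filters solve local convex programs

The identity and the constants are filters. Linear combinations and pointwise products of filters are filters, as one sees by using independent noise for each term. If $\mathcal S$ is a filter, so is $P_s\circ\mathcal S$.

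Let $\mathcal A$ be the closure of the set of filters under the norm $\sup_{d,g,x}|\mathcal Sg(x)|$. It is stable under the same operations. By the Weierstrass theorem, any continuous function of finitely many elements of $\mathcal A$, applied pointwise, is again in $\mathcal A$.

**Lemma 6.** *Fix $s>0$ and convex functions $\Lambda_1,\Lambda_2:\mathbb R^n\to\mathbb R$. Let $\omega(y,z,v_1,v_2)$ be continuous on $\mathbb R^4$, convex in $(z,v_1,v_2)$, and nondecreasing in $v_1$ and $v_2$. For $h:\mathbb R^d\to[-1,1]$, put*
$$M_jh(x)=\mathbb E\,\Lambda_j\big(h(Y_1),\dots,h(Y_n)\big),\qquad J_g(h)=\mathbb E_\gamma\,\omega(g,h,M_1h,M_2h),$$
*where the $Y_i$ are independent with law $P_s(x,\cdot)$. For every $\eta>0$ there is $\mathcal H\in\mathcal A$ such that, for all $d$ and $g$,*
$$|\mathcal Hg|\le1,\qquad J_g(\mathcal Hg)\le\inf_{|h|\le1}J_g(h)+\eta .$$

*Proof.* Mollifying $\omega$ and the $\Lambda_j$ preserves the hypotheses and changes $J_g$ by a uniformly small amount. We may therefore assume that they are smooth. The hypotheses make $J_g$ convex.

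Let $X\sim\gamma$, and given $X$, let the $Y_i$ be independent with law $P_s(X,\cdot)$. The $L^2(\gamma)$-gradient of $J_g$ is
$$\nabla J_g(h)(x)=\omega_z(x)+\sum_{j=1}^2\sum_{i=1}^n\mathbb E\big[\omega_{v_j}(X)\,\partial_i\Lambda_j(h(Y_1),\dots,h(Y_n))\,\big|\,Y_i=x\big],$$
where the partial derivatives of $\omega$ are evaluated at $(g,h,M_1h,M_2h)$. By reversibility, the law of $X$ given $Y_i=x$ is $P_s(x,\cdot)$. The gradient is thus defined at every point, and it is bounded by a constant $G$ independent of $d$, $g$ and $h$.

Suppose that $g\mapsto h$ is in $\mathcal A$. Approximate $\Lambda_j$ and $\partial_i\Lambda_j$ uniformly on $[-1,1]^n$ by polynomials. A monomial $\prod_lz_l^{k_l}$ contributes $\prod_lP_s(h^{k_l})$ to $M_jh$. Hence $M_jh$, $\omega_z$ and $\omega_{v_j}$ are in $\mathcal A$. In the conditional expectation, the same monomial contributes
$$h^{k_i}\,P_s\Big(\omega_{v_j}\prod_{l\ne i}P_s(h^{k_l})\Big).$$
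Therefore $g\mapsto\nabla J_g(h)$ is in $\mathcal A$.

Set $h_0=0$ and $h_{k+1}=\mathrm{clip}(h_k-\alpha\nabla J_g(h_k))$. By induction, each map $g\mapsto h_k$ is in $\mathcal A$. For any $h$ with $|h|\le1$, convexity gives
$$\|h_{k+1}-h\|^2\le\|h_k-h\|^2-2\alpha\big(J_g(h_k)-J_g(h)\big)+\alpha^2G^2 .$$
Summing over $k$, the average $\mathcal Hg=T^{-1}\sum_{k<T}h_k$ satisfies $J_g(\mathcal Hg)\le J_g(h)+1/(2\alpha T)+\alpha G^2/2$. Take $\alpha$ small and then $T$ large. ∎

### A.3 Sampling in Lipschitz norm

**Lemma 7.** *Let $\xi$ be a bounded, continuous, piecewise affine random function on an open convex set $\Omega\subset\mathbb R^d$, with $\mathbb E\xi$ of class $C^1$. Assume that:*

1. *$\mathrm{Lip}(\xi)\le B$;*
2. *for almost every $x$, $\mathbb E(v^\top\nabla\xi(x))^2\le V$ for all unit vectors $v$;*
3. *any $N$ realizations are simultaneously affine on each cell of a polyhedral partition of $\Omega$ with at most $e^H$ cells, where $H\ge d$.*

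*Then the mean $\bar\xi$ of $N$ independent copies satisfies, on $\Omega$,*
$$\mathbb E\,\mathrm{Lip}(\bar\xi-\mathbb E\xi)\le C_0\big(\sqrt{VH/N}+BH/N\big).$$

*Proof.* By Fubini's theorem, there is a countable dense set of points $x$ at which assumption 2 holds and $\xi$ is almost surely locally affine. At these points $\nabla\mathbb E\xi=\mathbb E\nabla\xi$. Let $\mathcal G$ be the class of maps $\xi\mapsto v^\top\nabla\xi(x)$, with $x$ in this set and $v$ in a $1/2$-net of the unit sphere of size at most $5^d$.

Since $\nabla\bar\xi$ is constant on cells and $\nabla\mathbb E\xi$ is continuous,
$$\mathrm{Lip}(\bar\xi-\mathbb E\xi)\le2\sup_{G\in\mathcal G}\Big|N^{-1}\sum_nG(\xi_n)-\mathbb EG\Big|.$$
By symmetrization, the right side has expectation at most $4\varrho$, where $\varrho=\mathbb E\sup_G|N^{-1}\sum_n\epsilon_nG(\xi_n)|$ and the $\epsilon_n$ are independent random signs.

Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give $\mathbb E\sup_GN^{-1}\sum_nG(\xi_n)^2\le V+8B\varrho$. On any sample, $\mathcal G$ has at most $5^de^H\le e^{3H}$ distinct restrictions. The sub-Gaussian maximal inequality, applied conditionally on the sample, now gives
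$$\varrho^2\le 8H(V+8B\varrho)/N .$$
Solving for $\varrho$ proves the claim. ∎

We will also use that the mean square of $\bar\xi(x)-\mathbb E\xi(x)$ is at most $\sup|\xi|^2/N$ at every $x$.

### A.4 Filters of polynomial models

**Lemma 8.** *Fix an integer $K\ge1$ and $\eta\in(0,1]$, and let $d$ be large. Suppose that $|f|\le1$ and that $p$ is a polynomial of degree at most $K$ with $\|p-f\|\le\eta$.*

*(i) There is a two-layer network $\hat p$ with $\|\hat p-f\|\le2\eta$ whose size, sup norm and Lipschitz constant are at most $d^{6K}$. There is a trigonometric polynomial $c:\mathbb R\to[-1,1]$, depending only on $\eta$, such that $g=c\circ\hat p$ satisfies $\|g-f\|\le5\eta$.*

*(ii) Fix also a smoothing filter $\mathcal T$ and $\eta'>0$. For large $d$, a randomized procedure with $d^{C_0K}$ operations outputs a three-layer network $F$ of size at most $d^{21K}$ such that $\|F-\mathcal Tg\|_*\le\eta'$ with probability at least $0.95$.*

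*Proof.* (i) The coefficients of $p$ in the orthonormal Hermite basis are at most $2$ in absolute value. Expand each basis element into monomials and apply the polarization identity. This writes $p$ as a sum of $O(d^K)$ terms $b\,(w^\top x)^j$, with $j\le K$ and $|b|,|w|=O(1)$.

Replace each power $z^j$ by its piecewise affine interpolant on $[-d,d]$ with mesh $d^{-2K-1}$, extended by constants. The error per term is $O(d^{-K-2})$ in $L^2(\gamma)$, since the Gaussian tail beyond $d$ is negligible. The resulting network $\hat p$ has $\|\hat p-p\|=o(1)$ and size $O(d^{3K+2})$. Its sup norm and Lipschitz constant are $O(d^{2K})$.

By Fejér's theorem, there is a trigonometric polynomial $c$ with $|c|\le1$ and $|c-\mathrm{clip}|\le\eta$ on $[-2,2]$. Where $|\hat p|>2$, we have $|\hat p-f|\ge1$. Hence $|c\circ\hat p-f|\le\eta+2|\hat p-f|$ everywhere.

(ii) Write $\mathcal T=P_s\circ\mathcal S$, with $\mathcal S$ as in (1). The function $\Theta(u)=Q(c(u_1),\dots,c(u_r))$ is a linear combination of $O(1)$ cosines of affine forms. Interpolate each cosine with a small constant mesh. This gives a two-layer network $\hat\Theta$ of size $O(d^{6K})$ and Lipschitz constant $O(1)$ that approximates $\Theta$ on $[-d^{6K},d^{6K}]^r$ to any prescribed constant precision. Put
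$$\xi(x)=\hat\Theta\big(\hat p(a_1y+\zeta_1),\dots,\hat p(a_ry+\zeta_r)\big),\qquad y=e^{-s}x+\sqrt{1-e^{-2s}}\,Z .$$
This is a three-layer network, bounded by $O(1)$, with size and Lipschitz constant $O(d^{6K})$.

We have $\mathbb E\xi-\mathcal Tg=P_se$, where $\sup|e|$ is at most the prescribed precision. By (2), we can arrange that $\|\mathbb E\xi-\mathcal Tg\|_*\le\eta'/2$.

A family of $M$ hyperplanes cuts $\mathbb R^d$ into at most $(M+1)^d$ cells. Applying this once per hidden layer, Lemma 7 holds with $B=O(d^{6K})$, $V=B^2$ and $H=O(d\log(Nd))$. For $N=d^{12K+2}$, we get $\mathbb E\|\bar\xi-\mathbb E\xi\|_*=o(1)$. Take $F=\bar\xi$ and apply Markov's inequality. ∎

## B Proofs of main results

### B.1 Proof of Theorem 1(A): Lipschitz projection

Fix a small $\eta\in(0,1)$, and choose $s$ so that $\sigma=\eta/(L+2)$. Define
$$a=\Phi^{-1}(\sigma^2\eta^2),\qquad p_0=\Phi\big(a-1/(\eta\sigma)\big),\qquad\lambda=2/(\eta^2p_0).$$
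Let $\Delta=\|g-\Pi_Lg\|\le1$.

*Step 1: Relaxation.* Apply Lemma 6 with tolerance $\eta^2$ and
$$\Lambda_1(z_1,z_2)=\tfrac12(z_1-z_2)^2,\qquad\Lambda_2=0,\qquad\omega=(z-y)^2+\lambda(v_1-\sigma^2L^2)_+ .$$
Then $M_1h=\mathrm{Var}_sh$, and (S1) gives $J_g(\Pi_Lg)=\Delta^2$. Put $h=\mathcal Hg$ and $V=(\mathrm{Var}_sh-\sigma^2L^2)_+$, which takes values in $[0,1]$. Since $J_g(h)\le\Delta^2+\eta^2\le2$,
$$\|h-g\|\le\Delta+\eta,\qquad\mathbb EV\le2/\lambda=\eta^2p_0 .$$

*Step 2: Smoothing.* Let $u=P_{2s}h$ and $U=P_sV$. By (S2) and Jensen's inequality,
$$|\nabla u|^2\le P_s|\nabla P_sh|^2\le L^2+U/\sigma^2.\tag{3}$$
By (S1), $\|u-h\|\le2\|P_sh-h\|\le2(\sigma^2L^2+\mathbb EV)^{1/2}\le3\eta$.

*Step 3: Gating.* Let $\chi(p)=\min\{1,\eta\sigma(a-\Phi^{-1}(p))_+\}$. This function is continuous on $[0,1]$, equals $1$ on $[0,p_0]$, and vanishes on $[\sigma^2\eta^2,1]$. By (S3), either $U$ is constant or $\Phi^{-1}(U)$ is $(1/\sigma)$-Lipschitz. In both cases, $\chi(U)$ is $\eta$-Lipschitz.

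Set $F_0=u\,\chi(U)$. Wherever $\chi(U)>0$, inequality (3) gives $|\nabla u|\le L+\eta$. Since $|u|\le1$, the product rule shows that
$$\mathrm{Lip}(F_0)\le L+2\eta\quad\text{on all of }\mathbb R^d .$$
By Markov's inequality, $\|F_0-u\|^2\le\gamma(U>p_0)\le\mathbb EV/p_0\le\eta^2$. Hence $\|F_0-g\|\le\Delta+5\eta$.

*Step 4: Conclusion.* The map $g\mapsto F_0$ is in $\mathcal A$. Choose a filter $\mathcal S$ with $|\mathcal Sg-F_0|\le\eta\sigma$ for all $d$, $g$ and $x$. By (S2), $\mathrm{Lip}(P_s\mathcal Sg)\le L+3\eta$. By (S1), $\|P_sF_0-F_0\|\le\eta$, so $\|P_s\mathcal Sg-g\|\le\Delta+7\eta$. Define
$$\mathcal T_A=\frac{L}{L+3\eta}\,P_s\circ\mathcal S .$$
Then $\mathcal T_Ag$ is $L$-Lipschitz, and $\|\mathcal T_Ag-g\|\le\Delta+\eta'$ with $\eta'=7\eta+6\eta/L$. The projection inequality for convex sets gives
$$\|\mathcal T_Ag-\Pi_Lg\|^2\le\|\mathcal T_Ag-g\|^2-\Delta^2\le2\eta'+\eta'^2 ,$$
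which is at most $\varepsilon^2$ for small $\eta$. ∎

### B.2 Proof of Theorem 1(B): adversarial error

Write $f^\delta(x)=\sup_{|v|<\delta}f(x+v)$, and let $\omega(y,v_1,v_2)=\max(v_1-y,v_2+y,0)^q$. This function is convex and nondecreasing in $(v_1,v_2)$, and it is $4$-Lipschitz in each $v_j$ on $[-1,1]^3$. Moreover,
$$R_\delta(f,g)^q=\mathbb E\,\omega\big(g,f^\delta,(-f)^\delta\big).$$
Fix small $s,\eta>0$, and put $\Psi=\Psi_{\delta/\sigma}$.

*Step 1: Relaxation.* For $|h|\le1$, define
$$Mh=-1+\int_{-1}^1\Psi\big(P_s1_{\{h>t\}}\big)\,dt .$$
Note that $\{h^\delta>t\}=\{h>t\}^\delta$. Integrating (S3) and (S4) over $t$ gives
$$(P_sh)^\delta\le Mh\le P_s(h^\delta).\tag{4}$$

*Step 2: Optimization.* Let $z_{[1]}\ge\dots\ge z_{[n]}$ be the sorted coordinates of $z\in\mathbb R^n$, and set
$$\Lambda_1(z)=\sum_{j=1}^n\big(\Psi(\tfrac jn)-\Psi(\tfrac{j-1}n)\big)z_{[j]},\qquad\Lambda_2(z)=\Lambda_1(-z).$$
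The weights are nonincreasing, because $\Psi$ is concave. So $\Lambda_1$ is a maximum of linear forms and is convex.

On $[-1,1]^n$, we have $\Lambda_1(z)=-1+\int_{-1}^1\Psi(\#\{j:z_j>t\}/n)\,dt$. Hence $M_1h$ is given by the formula for $Mh$, with $\Psi$ replaced by its $n$th Bernstein polynomial. As $n\to\infty$, it follows that $M_1h\to Mh$ and $M_2h\to M(-h)$, uniformly in $d$, $h$ and $x$.

Lemma 6 therefore provides $\mathcal H\in\mathcal A$ such that $h=\mathcal Hg$ minimizes $\mathbb E\,\omega(g,Mh,M(-h))$ up to $\eta$. For any $f$ with $|f|\le1$, the two sides of (4) give
$$R_\delta(P_sh,g)^q\le\mathbb E\,\omega\big(g,P_s(f^\delta),P_s((-f)^\delta)\big)+\eta.\tag{5}$$

*Step 3: Removing the noise.* Let $X\sim\gamma$ and $Y\sim P_s(X,\cdot)$. For a nonempty set $A$, let $\theta=\min\{1,(\mathrm{dist}(\cdot,A)-\delta)_+/\varepsilon\}$. This function is $(1/\varepsilon)$-Lipschitz, vanishes on $A^\delta$, and equals $1$ outside $A^{\delta+\varepsilon}$. By (S1),
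$$\mathbb P(Y\in A^\delta,\ X\notin A^{\delta+\varepsilon})\le\mathbb E(\theta(X)-\theta(Y))^2=2\,\mathbb E\,\mathrm{Var}_{s/2}\theta\le\sigma^2/\varepsilon^2 .$$
Take $A=\{f>t\}$, integrate over $t\in[-1,1]$, and use Jensen's inequality. This gives
$$\mathbb E\big(P_s(f^\delta)-f^{\delta+\varepsilon}\big)_+\le2\sigma^2/\varepsilon^2 ,$$
and the same bound holds for $-f$. Thus (5) implies
$$R_\delta(P_sh,g)^q\le R_{\delta+\varepsilon}(f,g)^q+\eta+16\sigma^2/\varepsilon^2.\tag{6}$$

Clipping $f$ cannot increase its adversarial error, so we may take the infimum over all $f$. Choose $\eta$ and $\sigma$ small, and let $\mathcal T_B=P_s\circ\mathcal S$ for a filter $\mathcal S$ uniformly close to $\mathcal H$. ∎

### B.3 Proof of Theorem 3: deep networks

Let $\mathcal T=P_s\circ\mathcal S$ be either filter of Theorem 1, with $\mathcal S$ as in (1). Put $t=s/2$ and $\nu=\sqrt{1-e^{-2t}}$. Let $\Omega=(-\sqrt d,\sqrt d)^d$, and let $\kappa$ be the coordinatewise projection onto $\bar\Omega$.

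It suffices to approximate $(\mathcal Tg)\circ\kappa$ in the norm $\|\cdot\|_*$ to an arbitrarily small constant precision. Indeed, composing with $\kappa$ does not increase the Lipschitz constant. It also leaves the bounded function $\mathcal Tg$ unchanged on the $\delta$-ball around every $x$ outside a set of measure $o(1)$. Conclusion (B) then follows from (2), and conclusion (A) follows after multiplying the output by a constant close to $1$. In both cases, we use Theorem 1 with $\varepsilon/2$.

After an affine change of the output, we may assume that $Q$ maps $[-1,1]^r$ into $[1/4,3/4]$. Fix $\eta\in(0,1/4)$. Let $\hat Q$ be a two-layer network of constant size with $|\hat Q-Q|\le\eta$ on $[-1,1]^r$. The random network
$$G(y)=\hat Q\big(g(a_1y+\zeta_1),\dots,g(a_ry+\zeta_r)\big)$$
takes values in $[0,1]$ and satisfies $|\mathbb EG-\mathcal Sg|\le\eta$.

*Step 1: Gaussian rounding.* We use the coupling of Wilson (2000). Draw, independently of each other and of $\zeta$:

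- a vector $Z\sim\gamma$;
- scalars $T_1,\dots,T_d$, each distributed as the norm of a standard Gaussian vector in $\mathbb R^3$;
- scalars $U_1,\dots,U_d$, uniform on $[0,2]$.

Let $u(x)=e^{-t}(e^{-t}x+\nu Z)$. Let $y_i(x)$ be the point of the grid $\nu T_i(2\mathbb Z+U_i)$ nearest to $u_i(x)$.

Given $Z$ and $T_i$, the difference $y_i-u_i$ is uniform on $[-\nu T_i,\nu T_i]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence, given $Z$, the vector $y(x)-u(x)$ has law $N(0,\nu^2I_d)$.

*Step 2: Hiding the jumps.* Let $\ell_i(x)$ be the distance from $u_i(x)$ to the nearest midpoint of its grid, and put $\tau=\eta\nu/d$. Since $\mathbb E[1/T_i]\le1$,
$$\mathbb P(\ell_i(x)\le2\tau\mid Z)\le2\tau/\nu=2\eta/d.\tag{7}$$
These events are independent given $Z$.

Let $b$ equal $1$ on $[0,\tau]$ and $0$ on $[2\tau,\infty)$. On $[\tau,2\tau]$, let it interpolate $(2-\ell/\tau)^2$ linearly with $\lceil\sqrt d\rceil$ equal steps. Then $|b'|\le2/\tau$ and $\tau^2b'^2\le8b+2/d$. Define
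$$\beta(x)=\sum_{i=1}^db(\ell_i(x)),\qquad\xi(x)=\big(G(y(x))-\beta(x)\big)_+ .$$
On the event $\min_iT_i<d^{-1/2}$, set $\xi\equiv0$ instead. This event has probability at most $d^{-1/2}\le\eta$.

If some $\ell_i(x)\le\tau$, then $\beta(x)\ge1$ and $\xi(x)=0$. Elsewhere, $y$ is locally constant. So $\xi$ is continuous and piecewise affine, and almost everywhere
$$\nabla\xi=-1_{\{\xi>0\}}\nabla\beta .$$
In particular, the gradients of $g$ play no role.

*Step 3: The mean.* The conditional expectation $\mathbb E[\xi(x)\mid Z]$ is a function of $z=e^{-t}x+\nu Z$ alone. By Step 1 and (7), it is within $4\eta$ of $P_t\mathcal Sg(z)$. Thus $\mathbb E\xi-\mathcal Tg=P_te$ with $|e|\le4\eta$. This difference is smooth, bounded by $4\eta$, and $(4\eta/\sqrt s)$-Lipschitz by (S2).

*Step 4: The fluctuations.* On $\{\xi>0\}$, we have $\beta<1$, so $|\nabla\beta|^2\le(8\beta+2)/\tau^2\le10/\tau^2$. For a unit vector $v$, (7) and independence give
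$$\mathbb E(v^\top\nabla\xi)^2\le\frac4{\tau^2}\,\mathbb E\Big(\sum_i|v_i|1_{\{\ell_i\le2\tau\}}\Big)^2\le\frac4{\tau^2}\Big(\frac{2\eta}d+\frac{4\eta^2}d\Big)=O(d).$$

For $x\in\Omega$, each $u_i$ crosses $O(d)$ midpoints, so $b(\ell_i)$ has $O(d^{3/2})$ breakpoints as a function of $x_i$. The breakpoints of $N$ realizations cut $\Omega$ into at most $(CNd^{3/2})^d$ boxes. On each box, every realization is the positive part of an affine function. This adds at most $N$ hyperplanes per box.

Lemma 7 thus applies with $B=O(d)$, $V=O(d)$ and $H=O(d\log(Nd))$. Take $N=\lceil Cd^2\log d\rceil$ with $C$ large. By Markov's inequality, $F=\bar\xi\circ\kappa$ satisfies $\|F-(\mathbb E\xi)\circ\kappa\|_*\le\eta$ with probability at least $0.9$. Together with Step 3, this gives the required approximation, since $\eta$ is arbitrary.

*Step 5: The network.* Make each $y_i$ continuous by interpolating linearly on $\{\ell_i\le\tau\}$. This does not change $\xi$, and the intervals involved are disjoint because the grid spacing exceeds $2\tau$.

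After composition with $\kappa$, both $y_i$ and $b(\ell_i)$ are continuous piecewise affine functions of $x_i$ with $O(d^{3/2})$ pieces. One hidden layer of size $O(d^{5/2})$ computes all of them. It is followed by $r$ copies of $g$, one layer for $\hat Q$, and one for the positive part. The value $\beta\ge0$ is carried along by one neuron per layer.

Each realization therefore has $D+3$ hidden layers and size $O(m+d^{5/2})$. Running the $N$ realizations in parallel gives the stated size. ∎

### B.4 Proof of Theorem 4: three-layer networks

In parts (A) and (C), it suffices to reach error $C_0\varepsilon$ and then rescale $\varepsilon$.

(A) Let $f=\Pi_Lf_\star$, with Hermite components $f_k$. We have $\sum_kk\|f_k\|^2=\mathfrak S(f)^2\le L^2$. So the truncation $p$ of $f$ at degree $K=\lceil L^2/\varepsilon^2\rceil$ satisfies $\|p-f\|\le\varepsilon$.

Lemma 8(i) gives $g$ with $\|g-f\|\le5\varepsilon$. Since $\Pi_Lf=f$, Theorem 1(A) shows that $\mathcal T_Ag$ is $L$-Lipschitz and within $6\varepsilon$ of $f$. Apply Lemma 8(ii) with a small $\eta'$, and multiply the output by $L/(L+\eta')$.

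(B) Apply (6) with labels $f_\star$. This gives a constant $s>0$ and a function $h$ with $|h|\le1$ and $R_\delta(P_sh,f_\star)\le R^*_{\delta+\varepsilon}(f_\star)+\varepsilon/3$.

By (S2), the function $f=P_{s/2}h$ is $s^{-1/2}$-Lipschitz. As in part (A), for any small $\eta$ we obtain $g=c\circ\hat p$ with $\|g-f\|\le5\eta$, using a constant degree $K$. Let $V=|g-f|/2$ and $\Psi=\Psi_{\delta/\sqrt s}$. By (S3), the bound $\Psi\le1$ and concavity,
$$\mathbb E\sup_{|v|<\delta}|P_{s/2}g(x+v)-P_sh(x+v)|^2\le4\,\mathbb E\,\Psi(P_{s/2}V)\le4\Psi(3\eta).$$
For small $\eta$, this is at most $(\varepsilon/3)^2$. Apply Lemma 8(ii) to the smoothing filter $P_{s/2}$, and conclude by (2).

(C) Let $f_\star(x)=\mathbb E[y\mid x]$ and $t=\varepsilon^2/(2L^2)$. For every $L$-Lipschitz $f$, self-adjointness and (S1) give
$$|\langle f,P_tf_\star-f_\star\rangle|\le\|P_tf-f\|\le\varepsilon .$$
Up to an additive constant, the risk $\mathbb E(f(x)-y)^2$ of such an $f$ is therefore within $2\varepsilon$ of $\|f-P_tf_\star\|^2$. Hence $\Pi_LP_tf_\star$ has excess risk at most $4\varepsilon$.

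Let $K=\lceil t^{-1}\log(1/\varepsilon)\rceil$. The part of $P_tf_\star$ of degree above $K$ has norm at most $\varepsilon$. Estimate each Hermite coefficient of $f_\star$ of degree $k\le K$ by an empirical mean over $n$ samples, and multiply it by $e^{-tk}$. There are at most $(d+1)^K$ coefficients, and each estimate has variance at most $1/n$.

For $n\ge20(d+1)^K/\varepsilon^2$, the resulting polynomial $p$ satisfies $\|p-P_tf_\star\|\le2\varepsilon$ with probability at least $0.95$. Proceed as in part (A), using that $\Pi_L$ is nonexpansive. With total probability at least $0.9$, the output is $L$-Lipschitz and within $C_0\varepsilon$ of $\Pi_LP_tf_\star$. Its excess risk is then at most an absolute constant times $\varepsilon$. ∎

### B.5 Proof of Theorem 5: lower bounds

(A) Let $n=\binom dk$, $s=1/k$ and $\sigma=\sqrt{2/k}$. Note that $k\ge4$ and $\sigma/(2e)\ge3\varepsilon$. For uniform random signs $a=(a_S)_{|S|=k}$, define
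$$p_a(x)=n^{-1/2}\sum_{|S|=k}a_S\prod_{i\in S}x_i,\qquad f_a=\sigma P_s\,\mathrm{sign}(p_a).$$
Then $\|p_a\|=1$ and $|f_a|\le1$. By (S2), $f_a$ is $1$-Lipschitz. Also, $\langle f_a,p_a\rangle=\sigma\|p_a\|_1/e$.

The $U$-statistic $n^{-1}\sum_S\prod_{i\in S}x_i^2$ tends to $1$ in probability. Khintchine's inequality and Fatou's lemma then give $\mathbb E_a\|p_a\|_1\ge1/2$ for large $d$. So $\mathbb E_a\langle f_a,p_a\rangle\ge3\varepsilon$.

Suppose that every $f_a$ is within $\varepsilon$ of a network of size at most $m$, which we may clip. These clipped networks have pseudo-dimension $O((m+d)^3)$ (Bartlett et al., 2019). They therefore have an $\varepsilon$-net in $L^2(\gamma)$ of cardinality $e^H$, with $H=O((m+d)^3)$ (Haussler, 1995).

For each $F$ in the net, $\langle F,p_a\rangle$ is a Rademacher sum of variance at most $1/n$. The maximal inequality gives
$$3\varepsilon\le2\varepsilon+\sqrt{2H/n}.$$
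Thus $(m+d)^3\ge d^k/C$, which forces $m>d^{k/4}$ for large $d$.

(B) On $\{|\rho|\le1\}$, we have $|\nabla\rho|=\sqrt{2/d}\,|x|\le2$, so $f_\star$ is $1$-Lipschitz. Assume that $|w_i|=1$ and $L=\mathrm{Lip}(f)<\infty$. Let $c_{i,k}$ be the orthonormal Hermite coefficients of $\varphi_i$.

For $|v|<1$, the density of $N(0,1+v)$ relative to $N(0,1)$ is square integrable. Its Hermite coefficient of degree $2j$ is $b_jv^j$, where $b_j=\sqrt{(2j)!}/(2^jj!)\le1$, and its odd coefficients vanish. Therefore
$$A(v):=\mathbb Ef(\sqrt{1+v}\,x)=\sum_{j\ge0}A_jv^j,\qquad A_j=b_j\sum_{i=1}^mc_{i,2j}.$$

The matrix $\sum_ic_{i,2j}\,w_i^{\otimes j}(w_i^{\otimes j})^\top$ has rank at most $m$ and trace $\sum_ic_{i,2j}$. Its Frobenius norm equals $\|f_{2j}\|$, the norm of the Hermite component of $f$ of degree $2j$. By the Poincaré inequality, for $j\ge1$,
$$|A_j|\le\sqrt m\,\|f_{2j}\|\le\sqrt m\,L .$$

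The Lipschitz bound also gives $|A(v)-A(0)|\le L\sqrt d\,|v|$. Truncate the series of $(A(v)-A(0))/v$ at degree $n=\lceil\log_2(2m)\rceil$. On $[-1/2,1/2]$, the resulting polynomial is bounded by $L\sqrt d+\sqrt mL2^{-n}\le2L\sqrt d$. Its derivative at $0$ is $A_2$, so Bernstein's inequality yields
$$|A_2|\le4nL\sqrt d.\tag{8}$$

On the other hand, expanding the density $(1+v)^{-d/2}\exp\big(v|x|^2/(2+2v)\big)$ to second order in $v$ gives
$$A_2=\tfrac d4\langle f,\rho^2-1\rangle-\sqrt{d/2}\,\langle f,\rho\rangle .$$
As $d\to\infty$, $\rho$ converges in law and in moments to a standard normal variable $G$. Hence $\|\rho^2-1\|\to\sqrt2$, and
$$\langle f_\star,\rho^2-1\rangle\to\tfrac12\,\mathbb E\big[(1-|G|)_+(G^2-1)\big]<0 .$$
If $\|f-f_\star\|$ is below a small absolute constant, then $|A_2|$ is at least an absolute constant times $d$. Comparing with (8) completes the proof. ∎
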